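\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}

\title{Repairing Locally Fair Training:\\ The Optimal Number of Shared Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model can be fair at every client of a federation and still be biased on the pooled data. Guarantees for locally fair training therefore carry an additive heterogeneity term. We ask whether this term can be removed by appending $n$ shared parameters to the model, with each client imposing a convex constraint on these parameters and its own group rates. For all proper group-based metrics, including statistical parity and equal opportunity, we construct local constraints that bound the bias of every mixture of the clients. They overestimate the worst such bias by a factor of at most $1+O((1+\Lambda)n^{-3/2})$, where $\Lambda$ is the range of the clients' log group ratios and $n$ exceeds a constant multiple of $1+\Lambda$. The number of clients plays no role. We prove a lower bound for all convex local constraints that matches our upper bound in $n$, $\Lambda$ and the fairness level. Nonconvex constraints reach the faster rate $n^{-2}$. In contrast, the weaker requirement of fairness at each client and for one fixed mixture needs a number of shared parameters linear in the number of clients.
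\end{abstract}

\section{Introduction}

Federated learning lets hospitals, banks or personal devices train a common model without pooling their records \cite{fedavg}. Its standard algorithms minimize a sum of local objectives, each of which one client can evaluate alone. When the model makes decisions about people, it should also treat demographic groups alike.

The simplest approach is to add a fairness constraint or penalty to each local objective \cite{abay,fairfed}. Wang, Payani, Lee and Kompella \cite{wang} call this \emph{locally fair training} (LFT). They showed that Simpson's paradox can defeat it, and that local bias at most $\alpha$ gives global bias at most $\alpha+\beta$, where $\beta$ measures data heterogeneity. For heterogeneous clients they proposed FedGFT, which collects fairness statistics at the server in each round. Later work reinforced this conclusion: fairness penalties based on a divergence between groups do not decompose over clients \cite{rychener}.

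These results concern clients that test the fairness metric itself. A client could test something else. In particular, the model could carry a few extra parameters, trained and averaged like all the others, whose only purpose is to coordinate the local tests. The problem would remain a sum of local objectives. We determine how much such parameters can achieve, and our results are as follows.

\begin{enumerate}
\item We show which requirement can be made local. Fairness under \emph{all} aggregation weights is equivalent to local tests against shared monotone curves. Fairness at each client and under \emph{one} weight vector is a weaker requirement, yet it needs $\Omega(K)$ shared parameters for $K$ clients.
\item We construct convex local tests with $n$ shared parameters for the first requirement. They replace the guarantee $\alpha+\beta$ by
\[
\alpha+O\bigl(\min\{\Lambda,\ \alpha(1+\Lambda)\}\,n^{-3/2}\bigr)
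\]
for all weights at once, and they reject no model whose bias is at most $\alpha$ under all weights. Here $\Lambda$ measures heterogeneity on a logarithmic scale.
\item We prove that this bound is optimal among all convex local constraints, up to an absolute constant. The rate lies between the $n^{-1}$ given by a fixed grid and the $n^{-2}$ that we obtain without convexity.
\end{enumerate}

\section{Preliminaries}

\subsection{Federated learning}
Client $k\in\{1,\dots,K\}$ holds a distribution $\mathcal D_k$, which may be empirical, and has a loss $L_k(\theta)$. A probability vector $w$ of aggregation weights defines the mixture $\sum_kw_k\mathcal D_k$ and the loss $\sum_kw_kL_k$. The relevant weights change whenever clients drop out or their populations grow.

\subsection{Group fairness}
Following \cite{wang}, a \emph{group-based metric} has the form $|a/b-c/d|$. Here $a,b,c,d$ are expectations under the data distribution, and both ratios lie in $[0,1]$. The metric is \emph{proper} if $b$ and $d$ do not depend on the model. For statistical parity with sensitive attribute $A$, we have $a=\mathbb P(\hat Y=1,A=0)$ and $b=\mathbb P(A=0)$, while $c,d$ are the same quantities for $A=1$. Equal opportunity \cite{hardt} intersects all four events with $\{Y=1\}$. Both metrics are proper. Calibration conditions on $\hat Y$ and is not.

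\section{Problem formulation}

The metric is proper unless stated otherwise. Let $a_k,b_k,c_k,d_k$ be the four expectations at client $k$, and assume $b_k,d_k>0$. A \emph{federation} is the list $(b_k,d_k)_{k\le K}$. A model enters only through its \emph{profile} $x=(x_k)_{k\le K}$, where
\[
x_k=(p_k,q_k)=(a_k/b_k,\ c_k/d_k)\in[0,1]^2 .
\]
We allow every profile, since each is realized by a randomized classifier when the clients have disjoint feature supports. The signed global gap and the \emph{worst-case bias} are
\[
G_w(x)=\frac{\sum_kw_kb_kp_k}{\sum_kw_kb_k}-\frac{\sum_kw_kd_kq_k}{\sum_kw_kd_k},
\qquad F^*(x)=\max_w|G_w(x)| .
\]
Thus $F^*$ bounds the local biases, the global bias, and the bias of every subset of clients. Put
\[
t_k=\log(d_k/b_k),\qquad t_-=\min_kt_k,\qquad t_+=\max_kt_k,\qquad \Lambda=t_+-t_- .
\]
We call $\Lambda$ the \emph{spread}. The heterogeneity coefficient $\beta$ of \cite{wang} satisfies $\beta\le e^\Lambda-1$, and $\Lambda\le\log\frac{1+\beta}{1-\beta}$ if $\beta<1$. When $\Lambda=0$, the gap $G_w$ is an average of the local gaps and nothing needs repair. We therefore assume $\Lambda>0$.

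\begin{definition}[Local constraints and certificates]
\emph{Convex local constraints} with $n$ shared parameters are convex sets $\mathcal C_k\subseteq[0,1]^2\times\R^n$. They \emph{accept} $x$ if some $z\in\R^n$ satisfies $(x_k,z)\in\mathcal C_k$ for all $k$.

A \emph{local certificate} is a list of convex functions $\Phi_k:[0,1]^2\times\R^n\to\R$ such that
\[
F^*(x)\le\max_k\Phi_k(x_k,z)\qquad\text{for all }x\text{ and }z .
\]
It has \emph{excess $\varepsilon$ at level $\alpha$} if the sets $\{\Phi_k\le\alpha+\varepsilon\}$ accept every $x$ with $F^*(x)\le\alpha$.
\end{definition}

Some regularity is necessary, because one unrestricted real number can encode a whole profile. We choose convexity because the constraints $|p_k-q_k|\le\alpha$ of ordinary LFT have it, and because it keeps convex training problems convex.

In this language, \cite[Theorem 4.6]{wang} gives the certificate $\Phi_k=|p_k-q_k|+e^\Lambda-1$ with $n=0$. Two questions follow.
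\begin{enumerate}
\item Which global fairness requirements can local constraints with shared parameters express?
\item What is the smallest excess attainable with $n$ shared parameters?
\end{enumerate}
Section~\ref{sec:local} shows that $F^*$ has an exact local description, whereas fairness under fixed weights has no small one. Section~\ref{sec:opt} answers the second question up to a constant factor.

\section{Local descriptions of global fairness}\label{sec:local}

We begin by writing the global gap as an average of local quantities. Let
\[
\Delta_k=p_k-q_k,\qquad m_k=p_k+q_k,\qquad \tau_k(s)=\tanh\frac{s-t_k}{2},
\]
and define the \emph{adjusted gap}
\[
T_k(s,r)=\Delta_k+\tau_k(s)(m_k-r).
\]
Here $s$ stands for the log group ratio of a mixture, and $r$ is a reference value for $m_k$. Call a pair $(s,\pi)$ \emph{balanced} if $\pi$ is a probability vector with $\sum_k\pi_k\tau_k(s)=0$.

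\begin{lemma}[Pooling identity]\label{lem:pool}
For every $w$ there is a balanced pair $(s,\pi)$, and for every balanced pair there is a $w$, such that
\[
G_w(x)=\sum_k\pi_kT_k(s,r)\qquad\text{for all }x\text{ and all }r\in\R .
\]
For each $x$, the maximum of $G_w(x)$ is attained with $\pi$ supported on one client with $t_k=s$, or on two clients with $t_i<s<t_k$.
\end{lemma}

The proofs are in the appendices. Taking $s=(t_i+t_k)/2$ and $\pi_i=\pi_k=1/2$ gives a mixture of two clients with
\begin{equation}\label{eq:mid}
G_w(x)=\frac{\Delta_i+\Delta_k}{2}+\frac{m_i-m_k}{2}\tanh\frac{t_k-t_i}{4}.
\end{equation}
This shows that shared parameters are needed. Without them, every client must accept both $(0,0)$ and $(1,1)$, because constant classifiers are fair. Applying \eqref{eq:mid} to the two extreme clients then forces $\alpha+\varepsilon\ge\tanh(\Lambda/4)$.

One might hope to describe all models that are fair locally and under the actual weights. For that goal, shared parameters are nearly useless.

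\begin{theorem}[Fixed weights are not local]\label{thm:fixed}
For every even $K$ and every $\Lambda>0$, there is a federation of spread $\Lambda$ with the following property for uniform $w$. Suppose convex local constraints with $n$ shared parameters accept every $x$ with $\Delta_1=\dots=\Delta_K=0$ and $G_w(x)=0$. Then they accept some $x$ with
\[
G_w(x)\ge(1-2n/K)\tanh(\Lambda/4).
\]
In this federation, the constraints $\Delta_k=0$ alone already give $|G_w|\le\tanh(\Lambda/4)$.
\end{theorem}

The requirement under all weights behaves differently.

\begin{theorem}[All weights are local]\label{thm:curve}
We have $\max_wG_w(x)\le\alpha$ if and only if some function $r:\R\to\R$ satisfies
\begin{equation}\label{eq:curve}
T_k(s,r(s))\le\alpha\qquad\text{for all }k\text{ and }s .
\end{equation}
In that case $r$ can be chosen nondecreasing, with values in $[\min_km_k,\max_km_k]$.
\end{theorem}

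Since $G_w(1-x)=-G_w(x)$, a second curve handles the opposite sign. After a change of variables, the separation argument behind Theorem~\ref{thm:curve} is known from the theory of monotone sets; see Section~\ref{sec:past}. The next lemma limits how far the curves can rise. Write
\[
H(\alpha,\Lambda)=\min\{\Lambda,\ \alpha(1+\Lambda)\},\qquad W=\max_km_k-\min_km_k .
\]

\begin{lemma}\label{lem:range}
If $F^*(x)\le\alpha$, then $\Lambda W\le96\,H(\alpha,\Lambda)$.
\end{lemma}

At $\alpha=0$ all rates coincide, which recovers \cite[Theorem 4.3]{wang} when $\Lambda>0$.

\section{Optimal local certificates}\label{sec:opt}

A curve has infinitely many parameters. Our main result determines the cost of using only $n$.

\begin{theorem}[Upper bound]\label{thm:upper}
There are absolute constants $C_0,C$ with the following property. For every federation and every $n\ge C_0(1+\Lambda)$, there is a local certificate with $n$ shared parameters such that each profile $x$ admits a $z$ with
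\[
\max_k\Phi_k(x_k,z)\le F^*(x)+C\,H(F^*(x),\Lambda)\,n^{-3/2}.
\]
The function $\Phi_k$ is explicit and depends only on $t_k,t_-,t_+$ and $n$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\alpha\le1/2$ and $0<\Lambda\le4n+5$. There is a federation of $4n+6$ clients and spread $\Lambda$ with the following property. If convex local constraints with $n$ shared parameters accept every $x$ with $F^*(x)\le\alpha$, then they accept some $x$ with
\[
F^*(x)\ge\alpha+\frac{H(\alpha,\Lambda)}{100\,(n+1)^{3/2}} .
\]
\end{theorem}

Hence, for $\alpha\le1/2$ and small $\varepsilon$, the number of shared parameters needed for excess $\varepsilon$ on the worst federation of spread $\Lambda$ is
\[
\Theta\bigl((H(\alpha,\Lambda)/\varepsilon)^{2/3}\bigr).
\]
The lower bound allows the constraints to depend on $\alpha$ and on the entire federation. The upper bound needs only $t_-$ and $t_+$, which for a proper metric can be exchanged once before training.

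\paragraph{The construction.}
An error in $r(s)$ changes $T_k$ in proportion to $|\tau_k(s)|$. A client with $t_k$ near $s$ therefore tolerates a crude reference value. A distant client needs an accurate one, but we will show that a smooth substitute for $r$ satisfies it. So we use different reference functions at different distances. Monotonicity of $r$ bounds the $\ell_1$ norms of their coefficient vectors, and such vectors can be compressed by the following classical fact \cite{ismagilov,devore}.

\begin{lemma}[Compression]\label{lem:hash}
For every integer $N\ge1$ and real $B>0$, there is an explicit subspace $V(N,B)\subseteq\R^N$ of dimension at most $\min\{N,4B/\sqrt N\}$ such that every $y\in\R^N$ is within $3N\|y\|_1/B$ of it in the maximum norm. It equals $\{0\}$ if $B\le N$.
\end{lemma}

Fix $B\ge1$, which will be of order $n^{3/2}$. At \emph{level} $j\ge0$, cut $[t_-,t_+]$ into $N_j=2^j\lceil\Lambda\rceil$ closed intervals of length $h_j=\Lambda/N_j\le1$. Stop at the first level $J$ with $N_J\ge B$. For an interval $I$ of level $j$ and $i\le j$, let $I^{(i)}$ be the interval of level $i$ that contains $I$.

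On each $I$ we use the Faber--Schauder functions $\psi^I_{l,\nu}$. For $l=0$, they are the two affine functions with endpoint values $(1,0)$ and $(0,1)$. For $l\ge1$, they are the tents of height one over the $2^{l-1}$ equal subintervals of $I$.

The shared vector $z$ consists of two scalars $\eta$ and $\bar m$, a vector $v_0\in\R^{N_0}$, and vectors
\[
v_j\in V(N_j,B)\quad(1\le j<J),\qquad
\xi_{j,l,\nu}\in V(N_j,2^{-7l/4}B)\quad(0\le j<J).
\]
Their entries are indexed by the intervals of level $j$. Each vector is stored through its coordinates in a basis of its subspace, and only finitely many of these subspaces are nonzero. For $I$ of level $j<J$, define
\[
\hat g_I(s)=\sum_{i=0}^jv_i(I^{(i)})+\sum_{l,\nu}\xi_{j,l,\nu}(I)\,\psi^I_{l,\nu}(s).
\]
For $I$ of level $J$, define $\hat g_I\equiv\bar m$.

Client $k$ is \emph{far} from $I$ if $\operatorname{dist}(t_k,I)\ge|I|$. It \emph{checks} all intervals from which it is far, together with all intervals of level $J$. Set
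\begin{equation}\label{eq:phi}
\Phi_k^+(x_k,z)=4|\eta|+\max_{I\text{ checked by }k}\ \max_{s\in I}
\Bigl\{T_k(s,\hat g_I(s))-\frac{\eta\,|\tau_k(s)|}{|I|}\Bigr\}.
\end{equation}
The certificate uses two copies of the shared vector:
\[
\Phi_k(x_k,(z,z'))=\max\{\Phi_k^+(x_k,z),\ \Phi_k^+(1-x_k,z')\}.
\]

\paragraph{Training.}
Append the shared parameters, again denoted $z$, to the model parameters $\theta$. Fix positive weights $w$ and a penalty $\lambda>0$, and let $\alpha'=\alpha+CH(\alpha,\Lambda)n^{-3/2}$. Client $k$ minimizes
\[
\widetilde L_k(\theta,z)=L_k(\theta)+\frac{\lambda}{w_k}\max\{0,\ \Phi_k(x_k(\theta),z)-\alpha'\},
\]
and the server aggregates $(\theta,z)$ as usual. No separate exchange of fairness statistics takes place during training.

\begin{corollary}\label{cor:train}
Suppose $0\le L_k\le1$ and some model has $F^*\le\alpha$. Let $L^*$ be the infimum of $\sum_kw_kL_k$ over such models. If $(\theta,z)$ minimizes $\sum_kw_k\widetilde L_k$ to within $\delta$, then
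\[
\sum_kw_kL_k(\theta)\le L^*+\delta,\qquad F^*(x(\theta))\le\alpha'+(1+\delta)/\lambda .
\]
If $L_k$ is convex and $x_k$ is affine in $\theta$, as for randomized ensembles of fixed classifiers, then $\widetilde L_k$ is convex.
\end{corollary}

\paragraph{The cost of convexity.}
A simpler scheme shares knots $s_0\le\dots\le s_n$ and values $r_0\le\dots\le r_n$. Let
\[
\Psi_k=\max_iT_k(s_i,r_i)+\tfrac18\max_i(s_i-s_{i-1})(r_i-r_{i-1})
\]
if $t_k\in[s_0,s_n]$, and let $\Psi_k=\infty$ otherwise.

\begin{proposition}[Without convexity]\label{prop:free}
For every group-based metric, proper or not, $\max_wG_w\le\max_k\Psi_k$. If $F^*\le\alpha$, then some knots and values give $\max_k\Psi_k\le\alpha+12H(\alpha,\Lambda)n^{-2}$. With equally spaced knots in $[t_-,t_+]$, the same bound holds with $n^{-1}$ in place of $n^{-2}$.
\end{proposition}

Two copies handle both signs with $4n+4$ parameters, and they apply to calibration as well. For a proper metric, $\Psi_k$ is convex once the knots are fixed. Theorem~\ref{thm:lower} shows that no convex formulation can retain the full benefit of moving them.

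\section{Past works}\label{sec:past}

The metrics, the bound $\alpha+\beta$, and the question of exact fairness under all weights come from \cite{wang}. Zeng, Chen and Lee \cite{zeng} compare LFT with centralized training. Hamman and Dutta \cite{hamman} explain the difference between local and global disparity through an information decomposition. Rychener, Kuhn and Hu \cite{rychener} prove the non-decomposition result mentioned above and respond by exchanging samples of predictions. Post-processing methods \cite{duan,logofair} enforce local and global fairness for fixed weights through a constraint that couples the clients. Theorem~\ref{thm:fixed} shows that a few shared parameters cannot replace such a constraint. Robustness to reweighting is studied in \cite{mohri,du,mandal}. We know of no earlier bound, upper or lower, on the number of shared parameters that make a fairness requirement local.

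The closest model of coordination is that of Cummings et al.\ \cite{cummings}, who count the bits a coordinator must broadcast so that agents can compute a near-optimal solution. We count the dimension of a convex description of the feasible set, which must serve every loss. Convex local tests for a nonlinear global condition also appear in distributed monitoring \cite{sharfman}. Designs that avoid Simpson's paradox are classical \cite{good}.

Several of our tools are borrowed. Separating two families of hyperbolas by a monotone curve, as in Theorem~\ref{thm:curve}, appears in Kramkov and Xu \cite[Lemmas 2.11 and 2.12]{kramkov} and is related to Fitzpatrick functions \cite{mls}. The smoothing step uses Ilmanen's insertion lemma, proved through convex envelopes as in \cite{fathi}. Lemma~\ref{lem:hash} is Ismagilov's bound for the width of the $\ell_1$ ball \cite{ismagilov}, which we prove with the polynomial construction in \cite{devore}. Dividing a dimension budget among scales is standard in the theory of widths, where the exponent $3/2$ occurs in Gluskin's theorem on the Sobolev class $W_1^2$ \cite{gluskin}. Theorem~\ref{thm:fixed} uses the Borsuk--Ulam theorem in a way familiar from the same theory. The new steps are the reduction of fairness to one smooth reference function per interval, with summable norms, and the lower bounds against arbitrary convex constraints.

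\section{Conclusion}

Locally fair training can be repaired without giving up its form as a sum of local objectives. With $n$ shared parameters, convex local tests control the bias under all aggregation weights, and the optimal excess has order $\min\{\Lambda,\alpha(1+\Lambda)\}n^{-3/2}$.

\textbf{Limitations.} The constants in Theorem~\ref{thm:upper} are large, and we report no experiments. For small $n$, the schemes of Proposition~\ref{prop:free} are likely to be preferable. We assume that both groups are present at every client, and we do not determine the optimal excess when $n$ is much smaller than $\Lambda$. Several groups or labels can be handled with one certificate for each pair of groups and each label, but we have not shown this to be optimal.

\begin{thebibliography}{99}\small
\bibitem{fedavg} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' AISTATS, 2017.
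\bibitem{abay} A. Abay et al., ``Mitigating bias in federated learning,'' arXiv:2012.02447, 2020.
\bibitem{fairfed} Y. H. Ezzeldin et al., ``FairFed: Enabling group fairness in federated learning,'' AAAI, 2023.
\bibitem{wang} G. Wang, A. Payani, M. Lee, and R. Kompella, ``Mitigating group bias in federated learning: Beyond local fairness,'' arXiv:2305.09931, 2023.
\bibitem{rychener} Y. Rychener, D. Kuhn, and Y. Hu, ``Global group fairness in federated learning via function tracking,'' AISTATS, 2025.
\bibitem{hardt} M. Hardt, E. Price, and N. Srebro, ``Equality of opportunity in supervised learning,'' NeurIPS, 2016.
\bibitem{ismagilov} R. S. Ismagilov, ``Diameters of sets in normed linear spaces and the approximation of functions by trigonometric polynomials,'' \emph{Russian Math. Surveys}, vol. 29, 1974.
\bibitem{devore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.
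\bibitem{zeng} Y. Zeng, H. Chen, and K. Lee, ``Improving fairness via federated learning,'' arXiv:2110.15545, 2021.
\bibitem{hamman} F. Hamman and S. Dutta, ``Demystifying local and global fairness trade-offs in federated learning using partial information decomposition,'' ICLR, 2024.
\bibitem{duan} Y. Duan, G. Xu, Y. Shi, and M. Lemmon, ``The cost of local and global fairness in federated learning,'' AISTATS, 2025.
\bibitem{logofair} L. Zhang et al., ``LoGoFair: Post-processing for local and global fairness in federated learning,'' arXiv:2503.17231, 2025.
\bibitem{mohri} M. Mohri, G. Sivek, and A. T. Suresh, ``Agnostic federated learning,'' ICML, 2019.
\bibitem{du} W. Du, D. Xu, X. Wu, and H. Tong, ``Fairness-aware agnostic federated learning,'' SDM, 2021.
\bibitem{mandal} D. Mandal, S. Deng, S. Jana, J. Wing, and D. Hsu, ``Ensuring fairness beyond the training data,'' NeurIPS, 2020.
\bibitem{cummings} R. Cummings, K. Ligett, J. Radhakrishnan, A. Roth, and Z. S. Wu, ``Coordination complexity: Small information coordinating large populations,'' ITCS, 2016.
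\bibitem{sharfman} I. Sharfman, A. Schuster, and D. Keren, ``A geometric approach to monitoring threshold functions over distributed data streams,'' \emph{ACM Trans. Database Syst.}, vol. 32, 2007.
\bibitem{good} I. J. Good and Y. Mittal, ``The amalgamation and geometry of two-by-two contingency tables,'' \emph{Ann. Statist.}, vol. 15, 1987.
\bibitem{kramkov} D. Kramkov and Y. Xu, ``An optimal transport problem with backward martingale constraints motivated by insider trading,'' arXiv:1906.03309, 2019.
\bibitem{mls} J.-E. Mart\'inez-Legaz and B. F. Svaiter, ``Minimal convex functions bounded below by the duality product,'' \emph{Proc. Amer. Math. Soc.}, vol. 136, 2008.
\bibitem{fathi} A. Fathi and M. Zavidovique, ``Ilmanen's lemma on insertion of $C^{1,1}$ functions,'' \emph{Rend. Semin. Mat. Univ. Padova}, vol. 124, 2010.
\bibitem{gluskin} E. D. Gluskin, ``On a problem concerning diameters,'' \emph{Dokl. Akad. Nauk SSSR}, vol. 219, 1974.
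\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:local}}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
Given $w$, let $b=\sum_kw_kb_k$ and $d=\sum_kw_kd_k$, and put
\[
s=\log\frac db,\qquad \pi_k=\frac{w_k}{2}\Bigl(\frac{b_k}{b}+\frac{d_k}{d}\Bigr).
\]
Write $\tau_k=\tau_k(s)$. Since $(1+\tau_k)/(1-\tau_k)=e^{s-t_k}=(b_k/b)/(d_k/d)$, we have
\begin{equation}\label{eq:weights}
\pi_k(1+\tau_k)=w_kb_k/b,\qquad \pi_k(1-\tau_k)=w_kd_k/d .
\end{equation}
Summing over $k$ shows that $(s,\pi)$ is balanced. Conversely, given a balanced pair, take $w_k\propto\pi_k(1+\tau_k)/b_k$. Then $w_kd_k\propto\pi_k(1-\tau_k)$, so \eqref{eq:weights} holds again. In both cases
\[
G_w=\sum_k\pi_k\bigl[(1+\tau_k)p_k-(1-\tau_k)q_k\bigr]=\sum_k\pi_k(\Delta_k+\tau_km_k).
\]
Subtracting $r\sum_k\pi_k\tau_k=0$ gives the identity.

For fixed $s$, this expression is linear in $\pi$. The balanced $\pi$ form the intersection of a simplex with a hyperplane, and the vertices of this polytope have the stated supports.
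\end{proof}

Both lower bounds use the following observation. If two profiles are accepted with the same $z$, then so is every \emph{hybrid}, in which each client takes its rates from either profile.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $b_k+d_k=1$. Let $K/2$ \emph{low} clients have $t_k=-\Lambda/2$, and let $K/2$ \emph{high} clients have $t_k=\Lambda/2$. Uniform $w$ gives $s=0$ and uniform $\pi$. Put $\kappa=\tanh(\Lambda/4)$. If the $i$-th low client has $p=q=y_i$ and the $i$-th high client has $p=q=y_i'$, then
\[
G_w=\frac{2\kappa}{K}\sum_{i=1}^{K/2}(y_i-y_i').
\]
This proves the last assertion of the theorem.

For $y\in[0,1]^{K/2}$, let $x(y)$ be the profile with $y'=y$. At each vertex of the cube, choose a vector $z(y)$ with which $x(y)$ is accepted. Extend $z$ multilinearly to the cube. Then $(x(y),z(y))$ is a convex combination of its values at the vertices, so $x(y)$ is accepted with $z(y)$ for every $y$.

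For a unit vector $e\in\R^{n+1}$, let $P_e$ be the polynomial of degree at most $n$ with coefficient vector $e$. Let $y_i(e)$ be the measure of $\{u\in[i-1,i]:P_e(u)>0\}$. Since $P_e$ has at most $n$ zeros, $y(e)$ is continuous, $y(-e)=1-y(e)$, and at most $n$ coordinates of $y(e)$ lie outside $\{0,1\}$.

By the Borsuk--Ulam theorem, every continuous map $S^n\to\R^n$ takes equal values at some antipodal pair. Hence $z(y(e))=z(y(-e))$ for some $e$. Form the hybrid in which each low client takes the larger of its two rates and each high client takes the smaller. It is accepted, and $G_w\ge(2\kappa/K)(K/2-n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curve}]
Sufficiency follows from Lemma~\ref{lem:pool}. For necessity, note that $\Delta_k\le\alpha$ for all $k$. For $s\ne t_k$, define
\[
\ell_k(s)=m_k-(\alpha-\Delta_k)\coth\frac{s-t_k}{2}.
\]
This function is nondecreasing on each side of $t_k$. The inequality $T_k(s,r)\le\alpha$ means $r\ge\ell_k(s)$ when $s>t_k$, and $r\le\ell_k(s)$ when $s<t_k$. It holds automatically when $s=t_k$.

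Suppose $t_i<s<t_k$, and apply Lemma~\ref{lem:pool} to the balanced pair supported on $\{i,k\}$, with $r=\ell_i(s)$. Since $T_i(s,r)=\alpha$ and $G_w\le\alpha$, we obtain $T_k(s,r)\le\alpha$. Thus $\ell_i(s)\le\ell_k(s)$. Also $\ell_i(s)\le m_i$ whenever $t_i<s$, and $\ell_k(s)\ge m_k$ whenever $t_k>s$. Therefore
\[
r(s)=\max\Bigl\{\min_km_k,\ \max_{i:\,t_i<s}\ell_i(s)\Bigr\}
\]
satisfies \eqref{eq:curve}, is nondecreasing, and has the stated range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:range}]
By \eqref{eq:mid}, we have $|m_i-m_k|\tanh(|t_i-t_k|/4)\le4\alpha$. Each $t_k$ is at distance at least $\Lambda/2$ from $t_-$ or from $t_+$. So any two clients are joined, through the extreme clients, by at most three steps of length at least $\Lambda/2$. Using $\coth y\le1+1/y$, we get
\[
W\le12\alpha\coth(\Lambda/8)\le12\alpha(1+8/\Lambda).
\]
Together with $W\le2$, this proves the lemma.
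\end{proof}

\section{Proofs for Section~\ref{sec:opt}}

\subsection{Compression and smoothing}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
If $B\le N$, take $\{0\}$. Otherwise, if $B\ge N^{3/2}$, take $\R^N$. In the remaining case, $D=B/\sqrt N$ satisfies $\sqrt N<D<N$. Choose a power of two $Q$ with $\sqrt D\le Q<2\sqrt D$. Then $Q\ge2$ and $N<Q^4$, so there are distinct polynomials $P_1,\dots,P_N$ of degree at most three over $\mathbb F_Q$.

Let $\phi_i\in\R^{Q^2}$ be $Q^{-1/2}$ times the indicator of the graph of $P_i$. The Gram matrix $S$ of these vectors has unit diagonal, off-diagonal entries in $[0,3/Q]$, and rank at most $Q^2<4D$. Take $V(N,B)$ to be its range. Then
\[
\|Sy-y\|_\infty\le\frac{3\|y\|_1}{\sqrt D}\le\frac{3\sqrt N\|y\|_1}{D}=\frac{3N\|y\|_1}{B}.\qedhere
\]
\end{proof}

The next lemma supplies the smooth substitute for $r$. Write $D_\delta g(s)=g(s-\delta)-2g(s)+g(s+\delta)$.

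\begin{lemma}\label{lem:smooth}
Let $r$ be nondecreasing and satisfy \eqref{eq:curve}. Let $I=[u,u+h]$ with $0<h\le1$, and put
\[
\omega_I=r(u+2h)-r(u-h),\qquad \mu=3e^6\omega_I/h^2 .
\]
There is a continuous $g_I:I\to[r(u),r(u+h)]$ such that
\begin{enumerate}
\item[(i)] $T_k(s,g_I(s))\le\alpha$ for all $s\in I$ and all clients $k$ far from $I$;
\item[(ii)] $|D_\delta g_I(s)|\le\mu\delta^2$ whenever $s\pm\delta\in I$.
\end{enumerate}
\end{lemma}

\begin{proof}
With $\ell_k$ as in the proof of Theorem~\ref{thm:curve}, define on $I$
\[
\underline g=\max\Bigl\{r(u),\ \max_{t_k\le u-h}\ell_k\Bigr\},\qquad
\overline g=\min\Bigl\{r(u+h),\ \min_{t_k\ge u+2h}\ell_k\Bigr\}.
\]
These functions are continuous and $\underline g\le r\le\overline g$. Every function between them has the required range and satisfies (i).

We first bound the curvature of the relevant $\ell_k$. Differentiation gives $\ell_k'\ge0$ and $\ell_k''(s)=-\coth(\frac{s-t_k}{2})\,\ell_k'(s)$. Since $h\le1$,
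\begin{equation}\label{eq:ode}
|\ell_k''(s)|\le(3/h)\,\ell_k'(s)\qquad\text{when }|s-t_k|\ge h .
\end{equation}

Let $t_k\le u-h$. If $\ell_k(u+h)<r(u)$, then $\ell_k$ can be dropped from $\underline g$. Otherwise
\[
\ell_k(u+2h)-\ell_k(u+h)\le r(u+2h)-r(u)\le\omega_I ,
\]
so $\ell_k'\le\omega_I/h$ at some point of $[u,u+2h]$. By \eqref{eq:ode}, $\ell_k'$ varies by a factor of at most $e^6$ on this interval. Hence $|\ell_k''|\le\mu$ on $I$, and $\underline g+\mu s^2/2$ is convex.

Now let $t_k\ge u+2h$. If $\ell_k(u)>r(u+h)$, then $\ell_k$ can be dropped from $\overline g$. Otherwise $\ell_k(u)-\ell_k(u-h)\le r(u+h)-r(u-h)\le\omega_I$. The same argument on $[u-h,u+h]$ shows that $\overline g-\mu s^2/2$ is concave.

Let $\Gamma$ be the convex envelope on $I$ of $U=\overline g+\mu s^2/2$, and set $g_I=\Gamma-\mu s^2/2$. The function $\Gamma$ is continuous, and it dominates the convex minorant $\underline g+\mu s^2/2$ of $U$. Thus $\underline g\le g_I\le\overline g$.

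At an interior point with $\Gamma(s)<U(s)$, the envelope is locally affine. At an interior point with $\Gamma(s)=U(s)$, we have $D_\delta\Gamma(s)\le D_\delta U(s)\le2\mu\delta^2$. So at every interior point, $\Gamma-\mu s^2$ has nonpositive second differences for all small $\delta$. A continuous function with this property is concave: after subtracting $\epsilon s^2$ and any affine function, it cannot have an interior local minimum. Therefore $0\le D_\delta\Gamma(s)\le2\mu\delta^2$ whenever $s\pm\delta\in I$, which gives (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The expression in braces in \eqref{eq:phi} is affine in $(x_k,z)$ and continuous in $s$. Hence $\Phi_k^+$ and $\Phi_k$ are finite and convex.

\textbf{Step 1: the certificate bounds the bias.}
We show that $\max_wG_w(x)\le\max_k\Phi_k^+(x_k,z)$ for every $z$. By Lemma~\ref{lem:pool}, it suffices to treat one or two clients. Taking $s=t_k$ in an interval of level $J$ gives $\Phi_k^+\ge\Delta_k$, which settles the case of one client.

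Let $(s,\pi)$ be balanced and supported on $\{i,k\}$, with $t_i<s<t_k$. Put $y=\min\{s-t_i,t_k-s\}$. Let $j$ be the first level below $J$ with $2h_j\le y$, and let $j=J$ if there is none. Choose an interval $I\ni s$ of level $j$. Both clients check $I$, since for $j<J$ their distances from $I$ are at least $y-h_j\ge h_j$.

Because $\pi_i\tau_i(s)=\pi_k|\tau_k(s)|$, we have
\[
\pi_i|\tau_i(s)|+\pi_k|\tau_k(s)|\le2\tanh(y/2)\le\min\{y,2\}\le4h_j .
\]
For $j\ge1$, the last inequality follows from $y<2h_{j-1}=4h_j$. For $j=0$, either $\Lambda\le1$ and $y\le\Lambda=h_0$, or $\Lambda>1$ and $h_0>1/2$. Applying Lemma~\ref{lem:pool} with $r=\hat g_I(s)$ now gives
\[
G_w(x)\le\max\{\Phi_i^+,\Phi_k^+\}-4|\eta|+\frac{|\eta|}{h_j}\cdot4h_j=\max\{\Phi_i^+,\Phi_k^+\}.
\]
The same argument for $1-x$ shows that $F^*(x)\le\max_k\Phi_k$.

\textbf{Step 2: choice of the shared parameters.}
Let $\alpha=F^*(x)$, and take the nondecreasing curve $r$ of Theorem~\ref{thm:curve}. Its total increase is at most $W$. Write $u_I$ for the left endpoint of $I$.

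For $I$ of level $j<J$, expand the function of Lemma~\ref{lem:smooth} in its uniformly convergent Faber--Schauder series:
\[
g_I=r(u_I)+\sum_{l,\nu}\gamma_{j,l,\nu}(I)\,\psi^I_{l,\nu}.
\]
The coefficients with $l=0$ lie in $[0,\omega_I]$. For $l\ge1$, a coefficient equals $-\frac12D_\delta g_I$ at the peak of its tent, with $\delta=2^{-l}h_j$. In both cases $|\gamma_{j,l,\nu}(I)|\le\frac32e^64^{-l}\omega_I$. Monotonicity of $r$ gives $\sum_I\omega_I\le3W$ at each level, so
\[
\|\gamma_{j,l,\nu}\|_1\le5e^64^{-l}W .
\]
By Lemma~\ref{lem:hash}, we can choose $\xi_{j,l,\nu}\in V(N_j,2^{-7l/4}B)$ with
\[
\|\xi_{j,l,\nu}-\gamma_{j,l,\nu}\|_\infty\le15e^6\,2^{-l/4}N_jW/B .
\]

Next we approximate the constant terms. Set $v_0(I)=r(u_I)$ at level zero. For $I$ of level $i\ge1$, let $\zeta_i(I)=r(u_I)-r(u_{I^{(i-1)}})$. The nonzero entries of $\zeta_i$ are increments of $r$ over disjoint intervals, so $\|\zeta_i\|_1\le W$. Choose $v_i\in V(N_i,B)$ within $3N_iW/B$ of $\zeta_i$. By telescoping, every $I$ of level $j<J$ satisfies
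\[
\Bigl|\sum_{i=0}^jv_i(I^{(i)})-r(u_I)\Bigr|\le\sum_{i=1}^j\frac{3N_iW}{B}\le\frac{6N_jW}{B}.
\]
For each $l$, the functions $\psi^I_{l,\nu}$ are nonnegative and sum to at most one. Summing over $l$, we obtain an absolute constant $C_1\ge1$ with
\[
\sup_I|\hat g_I-g_I|\le C_1N_jW/B=\eta/h_j,\qquad\text{where we set }\eta=C_1\Lambda W/B .
\]
At level $J$, set $\bar m=\min_km_k$ and $g_I=r$. The same bound holds there, because $|\bar m-r(s)|\le W\le N_JW/B$.

Whenever client $k$ checks $I$ and $s\in I$, it follows that
\[
T_k(s,\hat g_I(s))-\frac{\eta|\tau_k(s)|}{|I|}\le T_k(s,g_I(s))\le\alpha .
\]
By Lemma~\ref{lem:range},
\[
\Phi_k^+(x_k,z)\le\alpha+4\eta\le\alpha+384\,C_1H(\alpha,\Lambda)/B .
\]
Since $F^*(1-x)=\alpha$, the second copy $z'$ can be chosen in the same way.

\textbf{Step 3: the number of parameters.}
For $B'>0$, splitting the sum at $N_j=B'^{\,2/3}$ gives two geometric series, and
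\[
\sum_j\min\{N_j,4B'/\sqrt{N_j}\}\le\Bigl(2+\frac{4}{1-2^{-1/2}}\Bigr)B'^{\,2/3}\le16B'^{\,2/3}.
\]
For each $l$ there are at most $2^{l+1}$ values of $\nu$. So one copy of $z$ has dimension at most
\[
2+N_0+16B^{2/3}\Bigl(1+\sum_{l\ge0}2^{l+1}2^{-7l/6}\Bigr)=2+N_0+C_2B^{2/3}
\]
for an absolute constant $C_2$. Take $B=(n/(4C_2))^{3/2}$. If $C_0$ is large enough, then $B\ge1$ and the two copies have total dimension at most $n$. Steps 1 and 2 complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $M=2(n+1)$ and $h=\Lambda/(2M+1)\le1$. Take clients $k=0,\dots,2M+1$ with $t_k=kh$ and $b_k+d_k=1$. Put
\[
\rho=\min\Bigl\{\frac12,\ \frac{\alpha}{\min\{1,\Lambda\}}\Bigr\},
\qquad\text{so that}\qquad\rho\Lambda\ge\tfrac12H(\alpha,\Lambda).
\]
For $j=1,\dots,M$, define the profile $x^j$ by $q_k=\rho\,\mathbf 1\{k\ge2j\}$ and $p_k=q_k+\alpha$.

These profiles satisfy $F^*(x^j)\le\alpha$. Indeed, Lemma~\ref{lem:pool} with $r=\alpha$ gives
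\[
G_w(x^j)=\alpha+2\rho\sum_{k\ge2j}\pi_k\tau_k(s).
\]
The numbers $\tau_k(s)$ decrease in $k$, have mean zero under $\pi$, and have absolute value at most $\min\{1,\Lambda\}$. The last sum therefore lies in $[-\frac12\min\{1,\Lambda\},0]$, and $0\le G_w(x^j)\le\alpha$.

Hence each $x^j$ is accepted with some $z^j\in\R^n$. The subspace
\[
E=\Bigl\{y\in\R^M:\ \sum_jy_j=0,\ \sum_jy_jz^j=0\Bigr\}
\]
has dimension at least $M/2$. The orthogonal projection $P$ onto $E$ thus has a diagonal entry $P_{jj}\ge1/2$. Its $j$-th column $y$ lies in $E$ and satisfies $y_j=P_{jj}$ and $\|y\|_1\le\sqrt M\|y\|_2=\sqrt{MP_{jj}}$. After rescaling to $\|y\|_1=2$, we have $y_j\ge2/\sqrt{2M}$. Changing the sign of $y$ if necessary, some partial sum then satisfies
\[
Y_i=\sum_{j'\le i}y_{j'}\ge\frac1{\sqrt{2M}}=\frac1{2\sqrt{n+1}} .
\]

The positive and negative parts $y^+$ and $y^-$ are probability vectors. By convexity, the two profiles $x^\pm=\sum_jy_j^\pm x^j$ are accepted with the same vector $\sum_jy_j^+z^j=\sum_jy_j^-z^j$. Form the hybrid $x$ in which client $2i$ follows $x^+$ and all other clients follow $x^-$. It is accepted, all its local gaps equal $\alpha$, and $m_{2i}-m_{2i+1}=2\rho Y_i$. By \eqref{eq:mid} and $\tanh(h/4)\ge h/5$,
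\[
F^*(x)\ge\alpha+\rho Y_i\tanh\frac h4
\ge\alpha+\frac{\rho\Lambda}{10(4n+5)\sqrt{n+1}}
\ge\alpha+\frac{H(\alpha,\Lambda)}{100(n+1)^{3/2}}.
\]
This proves the theorem. \qed

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
By Theorem~\ref{thm:upper}, every model with $F^*\le\alpha$ admits a $z$ for which all penalties vanish. Hence $\sum_kw_k\widetilde L_k(\theta,z)\le L^*+\delta\le1+\delta$. Losses and penalties are nonnegative, so the loss bound holds and $\lambda(\Phi_k-\alpha')\le1+\delta$ for each $k$. The certificate property gives the bound on $F^*$. Convexity of $\widetilde L_k$ follows from that of $L_k$ and $\Phi_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:free}]
Assume $t_k\in[s_0,s_n]$ for all $k$, and let $\alpha_0=\max_{k,i}T_k(s_i,r_i)$. The inequality $T_k(s,r)\le\alpha_0$ is equivalent to
\[
2e^sa_k-2c_k-r(e^sb_k-d_k)\le\alpha_0(e^sb_k+d_k).
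\]
This is linear in $(a_k,b_k,c_k,d_k)$, so every mixture satisfies it at each $(s_i,r_i)$.

Let $\Delta=G_w$, $m$ and $t$ be the quantities of a mixture. Then $t\in[s_0,s_n]$. If $t$ is a knot, we get $\Delta\le\alpha_0$. Otherwise $s_{i-1}<t<s_i$ for some $i$. With $\tau'=\tanh\frac{t-s_{i-1}}2$ and $\tau''=\tanh\frac{s_i-t}2$, we have
\[
\Delta-\tau'(m-r_{i-1})\le\alpha_0,\qquad \Delta+\tau''(m-r_i)\le\alpha_0 .
\]
Eliminating $m$ proves the first claim:
\[
\Delta\le\alpha_0+\frac{\tau'\tau''}{\tau'+\tau''}(r_i-r_{i-1})
\le\alpha_0+\tfrac18(s_i-s_{i-1})(r_i-r_{i-1}).
\]

Now suppose $F^*\le\alpha$. Theorem~\ref{thm:curve} and Lemma~\ref{lem:range} concern a single fixed model, so they also hold for improper metrics. If $W=0$, constant values $r_i$ suffice. Otherwise, take the graph of $r$ over $[t_-,t_+]$ and fill its jumps with vertical segments. Since $T_k$ is continuous in $s$ and affine in $r$, every point of this curve satisfies $T_k\le\alpha$ for all $k$.

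Choose $n+1$ points along the curve, including its endpoints, with equal increments of $s/\Lambda+r/W$. Each increment is at most $2/n$, so $(s_i-s_{i-1})(r_i-r_{i-1})\le\Lambda W/n^2$. Equally spaced knots with $r_i=r(s_i)$ give the bound $\Lambda W/n$ instead. Lemma~\ref{lem:range} completes the proof.
\end{proof}

\end{document}
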